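# Faster Low-Rank Optimal Transport through Column Generation with Latent Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimal transport (OT) seeks a cheapest coupling of nonnegative rank at most $r$ between distributions on $n$ and $m$ points. For their algorithm FRLC, Halmos et al. (2024) bound a squared stationarity residual by $O(1/N)$ after $N$ iterations. Their constant grows polynomially with $n$, $m$ and the inverse of a lower bound on the inner marginals. We give an algorithm on the same factorization whose squared residual is $O(r^3\Lambda^2/N^2)$, where $\Lambda$ bounds the entries of the cost. This bound does not involve $n$ or $m$ and needs no lower bound on the inner marginals. It follows from a stronger guarantee: the Frank–Wolfe gap, which vanishes only at KKT points, is $O(r\Lambda/N)$. An iteration consists of $O(r)$ matrix–vector products with the cost, $O((n+m)r^3)$ further operations, and steps on an auxiliary problem whose size depends only on $r$. The gap bound covers every Wasserstein cost, with hard or relaxed marginals, and concave Gromov–Wasserstein and fused objectives.

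## 1 Introduction

Optimal transport compares two distributions through a coupling of least cost. A general coupling has $nm$ entries, which is too many to store for large datasets. Forrow et al. (2019) proposed routing the mass through a few hubs, and Scetbon et al. (2021) optimized such factored couplings for general costs by mirror descent. Halmos et al. (2024) adopted the latent coupling (LC) factorization of Lin et al. (2021), in which two sets of hubs are joined by a small coupling. Their algorithm FRLC updates the three factors by coordinate mirror descent.

The problem is non-convex, so the guarantees for these methods concern stationarity. Scetbon et al. (2021) and Halmos et al. (2024) bound the squared length of a normalized mirror step by $O(1/N)$. Both need the hub masses, or *inner marginals*, to stay above a threshold, and their constants blow up as the threshold tends to zero. Halmos et al. list a stronger convergence criterion among the problems left open.

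Later analyses retain the threshold. Clément-Cottuz et al. (2026) impose it for multimarginal problems. Hu (2026) assumes it to prove an $O(1/N)$ bound for a clustering objective over factored couplings. In other directions, Jawanpuria and Mishra (2026) develop Riemannian solvers, and Schmidt et al. (2026) obtain constant-factor approximations for metric and kernel costs from a full-rank plan. We know of no earlier stationarity rate for low-rank OT that is faster than $O(1/N)$ in the squared residual or free of the threshold.

**Contributions.** We introduce *Column Generation with Latent Coupling* (CGLC). Theorem 3.4 improves on the main convergence result of Halmos et al. (their Proposition 3.4) in three ways.

1. The squared residual decays as $N^{-2}$ instead of $N^{-1}$.
2. The bound is independent of $n$ and $m$, and the inner marginals may be arbitrarily small.
3. The output has Frank–Wolfe gap $O(r\Lambda/N)$. A small mirror step gives no bound on this gap.

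For comparison, the general non-convex Frank–Wolfe rate is $O(N^{-1/2})$ and assumes bounded curvature (Lacoste-Julien, 2016). We also show that joint mirror descent on the LC factors has an $O(1/N)$ bound with no threshold and no dependence on $n$, $m$ or $r$ (Proposition 3.5).

CGLC draws on several known ideas. It is a form of column generation (Dantzig and Wolfe, 1960). Its log-determinant potential is related to the volumetric method of Vaidya (1996), to barycentric spanners (Awerbuch and Kleinberg, 2008), and to $\ell_1$ Lewis weights (Lewis, 1978; Lee and Sidford, 2019). Ye (1998) used potential reduction to find $\varepsilon$-KKT points of quadratic programs in $\tilde O(1/\varepsilon)$ steps, with constants that depend on the dimension. A gap of $O(1/N)$ is also known for concave objectives (see Yurtsever and Sra, 2022). The low-rank objective is neither quadratic nor concave. The new point is that it suffices to have concavity in each factor at fixed inner marginals, together with a potential on the $O(r)$ inner marginals alone.

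## 2 Background

Throughout, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Running times count exact real arithmetic operations.

**Latent couplings.** Fix probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$, and let $\Pi_{a,b}$ be their set of couplings. Fix ranks $r_1,r_2\ge2$ and put $r=\max(r_1,r_2)$. For $x=(Q,R,T)\in\mathbb R^{n\times r_1}\times\mathbb R^{m\times r_2}\times\mathbb R^{r_1\times r_2}$, the inner marginals are $g_Q=Q^\top\mathbf 1$ and $g_R=R^\top\mathbf 1$. The feasible set is the polytope
$$\mathsf{LC}=\{x\ge0:\ Q\mathbf 1=a,\ R\mathbf 1=b,\ T\mathbf 1=g_Q,\ T^\top\mathbf 1=g_R\}.$$
Let $\mathsf{LC}^\circ$ be the subset on which both inner marginals are positive. A point of $\mathsf{LC}^\circ$ represents the coupling
$$P(x)=QXR^\top\in\Pi_{a,b},\qquad X=\operatorname{diag}(1/g_Q)\,T\operatorname{diag}(1/g_R).$$

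**Objectives.** Up to an additive constant on $\Pi_{a,b}$, the Wasserstein (W), Gromov–Wasserstein (GW) and fused objectives all have the form
$$f(P)=\langle C,P\rangle-2\langle APB,P\rangle,$$
with $A$ and $B$ symmetric. The W objective has $A=B=0$. We write
$$F(x)=f(P(x)),\qquad F^*=\inf_{\mathsf{LC}^\circ}F,\qquad \Lambda=\|C\|_\infty+4\|A\|_\infty\|B\|_\infty,$$
and assume $\Lambda>0$. For a starting point $x_0\in\mathsf{LC}^\circ$, put $\mathcal E=F(x_0)-F^*$. Note that $\mathcal E\le2\Lambda$.

The W objective is linear, and hence concave, for every $C$. The other objectives are concave on $\Pi_{a,b}$ when $A$ and $B$ are both negative semidefinite, or both positive semidefinite, on zero-sum vectors (Maron and Lipman, 2018). Examples are Euclidean distances, squared Euclidean distances and heat kernels.

**Stationarity criteria.** For $x\in\mathsf{LC}^\circ$ and $\gamma>0$, the mirror step and its squared residual (Ghadimi et al., 2016) are
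$$x^+=\operatorname*{arg\,min}_{x'\in\mathsf{LC}}\ \langle\nabla F(x),x'\rangle+\tfrac1\gamma\mathrm{KL}(x'\|x),\qquad \Delta_\gamma(x)=\gamma^{-2}\|x^+-x\|^2. \tag{1}$$
The Frank–Wolfe gap is
$$\operatorname{Gap}(x)=\max_{x'\in\mathsf{LC}}\langle\nabla F(x),x-x'\rangle .$$
The gap is zero exactly at KKT points. The residual can vanish elsewhere, which is a general defect of mirror residuals (Chen et al., 2024). For example, take $n=m=r=2$, $C=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $Q=R=I/2$ and $T=C/2$. This point represents the most expensive coupling and has $\operatorname{Gap}\ge1$. Its residual is zero, because mirror steps preserve zero entries.

**The FRLC guarantee.** Halmos et al. evaluate the residual in (1) with their coordinate step in place of the joint step; Appendix C compares the two. Their bound over $N$ iterations is $O(L\mathcal E/N)$. The smoothness constant $L$ in their proof is at least $\|C\|\,r\sqrt{nm}/\delta^3$, where $\delta<1/r$ is the lower bound on the inner marginals.

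## 3 Column Generation with Latent Coupling (CGLC) algorithm

### 3.1 Bundles of sub-couplings

We call $Q$, $R$ and $T$ the three *blocks*. The constraints linking them involve only the vector
$$v(x)=\big(Q^\top\mathbf 1\,;\ R^\top\mathbf 1\,;\ T\mathbf 1,\ (T^\top\mathbf 1)_{1:r_2-1}\big)\in\mathbb R^d,\qquad d=2(r_1+r_2)-1 .$$
The semicolons split $\mathbb R^d$ into three orthogonal subspaces, one for each block.

**Definition 3.1 (Atom).** An *atom* is a nonnegative triple $y=(Q,R,T)$ with exactly one nonzero block. That block satisfies $Q\mathbf 1=a$, $R\mathbf 1=b$ or $\mathbf 1^\top T\mathbf 1=1$, respectively.

Every atom has total mass one, and every point of $\mathsf{LC}$ is a sum of three atoms. A nonnegative combination $x$ of atoms lies in $\mathsf{LC}$ if and only if $v(x)$ lies in the affine space
$$\mathcal A=\{(g\,;h\,;g,h_{1:r_2-1}):\ \mathbf 1^\top g=\mathbf 1^\top h=1\}.$$
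Indeed, this condition makes the weights in each block sum to one and matches the marginals of $T$ to those of $Q$ and $R$. Let $\mathcal A_0=\mathcal A-\mathcal A$.

**Definition 3.2 (Bundle).** A *bundle* is a finite list of atoms $y_j$, weights $\lambda_j>0$ and directions $u_j\in\mathbb R^d$. Each $u_j$ lies in the subspace of the block of $y_j$ and has $\|u_j\|\le1$. Writing $v_j=v(y_j)$, we require that
$$x=\sum_j\lambda_jy_j\in\mathsf{LC}\qquad\text{and}\qquad V=\sum_j\lambda_jv_ju_j^\top\ \text{ is invertible.}$$

The matrix $V$ is block diagonal. A zero entry in an inner marginal would give $V$ a zero row, so $x\in\mathsf{LC}^\circ$.

For $\|u\|\le1$, multiplying each $\lambda_j$ by $1+\langle u_j,u\rangle$ keeps the weights nonnegative and shifts $v(x)$ by $Vu$. Thus $V$ describes an ellipsoid of changes in the inner marginals that the bundle can absorb. We reward the volume of this ellipsoid through the potential
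$$\Psi=F(x)-\mu\log|\det V|,\qquad \mu=\frac{\varepsilon}{d+1},$$
where $\varepsilon$ is the target accuracy.

### 3.2 The balanced CGLC algorithm

The algorithm uses the following quantities, all computed from the current bundle:
$$w_j=V^{-1}v_j,\qquad \hat w_j=\frac{w_j}{\|w_j\|},\qquad \omega_j=\lambda_j\|w_j\|,\qquad \rho=\sum_j\omega_j-d,$$
$$c_j=\lambda_j\big(\langle\nabla F(x),y_j\rangle-\mu\langle w_j,u_j\rangle\big),\qquad S=\Big\{s:\ \sum_js_j\lambda_jv_j\in\mathcal A_0\Big\}.$$
The number $\rho$ measures how far the $u_j$ are from the $\hat w_j$. The vector $c$ is the gradient of $\Psi$ with respect to relative changes of the weights, and $S$ is the space of feasible relative changes.

Let $z$ be the orthogonal projection of $c$ onto $S$. Since $c-z\in S^\perp$, there is a *price* $p\perp\mathcal A_0$ with $c_j-z_j=\lambda_j\langle p,v_j\rangle$ for all $j$. It defines the linear *reduced cost*
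$$\kappa(y)=\langle\nabla F(x),y\rangle-\langle p,v(y)\rangle .$$

**Algorithm 1 (Balanced CGLC).** Start from the bundle of Section 3.3. Repeatedly perform the first step below that applies.

1. **Prune.** Suppose a block whose subspace has dimension $d'$ holds more than $d'+d'^2$ atoms. Find $s\ne0$, supported on these atoms, with $\sum s_j\lambda_jv_j=0$ and $\sum s_j\lambda_jv_ju_j^\top=0$. Set $\lambda_j\leftarrow\lambda_j(1+ts_j)$, where $t$ is the endpoint of $\{t:1+ts_j\ge0\ \forall j\}$ that gives the smaller $F$. Delete atoms of weight zero.
2. **Align.** If $\rho>1/2$, set $u_j\leftarrow u_j+\dfrac{\hat w_j-u_j}{8(1+\rho)}$ for all $j$.
3. **Reweight.** If $\|z\|>\mu/(2d)$, set $\lambda_j\leftarrow\lambda_j(1+s_j)$ with $s=-\dfrac{\mu}{32\Lambda d}\,\dfrac{z}{\|z\|}$.
4. **Price and pivot.** Find an atom $y$ minimizing $\kappa$. If $\kappa(y)\ge0$, **return** $x$. Otherwise put $w=V^{-1}v(y)$, $u=w/\|w\|$ and $\eta=1/64$. Set $\lambda_j\leftarrow\lambda_j(1-\eta\langle u_j,u\rangle)$ for all $j$, and add $y$ with weight $\eta/\|w\|$ and direction $u$.

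Step 4 needs no OT solver. The best atom for $Q$ or $R$ sends each point to its cheapest hub, and the best atom for $T$ has a single nonzero entry.

An *iteration* is one execution of Step 4 together with the steps leading up to it. Only Step 4 accesses the data. Steps 1–3 form an inner loop, as the Sinkhorn steps do in FRLC, but they work on tables of size $\operatorname{poly}(r)$ (Appendix D).

### 3.3 Initialization, convergence, and CGLC extensions

**Initialization from any sub-couplings.** Given $x_0\in\mathsf{LC}^\circ$ and $0<\varepsilon\le\Lambda$, put $\sigma=\varepsilon/(12\Lambda)$. The initial bundle consists of:

- the three blocks of $x_0$, each with weight $1-\sigma$ and direction $0$;
- the atoms $Q=ae_k^\top$, with weight $\sigma/r_1$ and direction $e_k$;
- the atoms $R=be_l^\top$, with weight $\sigma/r_2$ and direction $e_l$;
- the atoms $T=e_ke_l^\top$, with weight $\sigma/(r_1r_2)$. The direction is $(e_k,0)$ if $l=r_2$, it is $(0,e_l)$ if $k=1$ and $l<r_2$, and it is $0$ otherwise.

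This bundle represents $(1-\sigma)x_0+\sigma\bar x$, where $\bar x=\big(a\mathbf 1^\top/r_1,\ b\mathbf 1^\top/r_2,\ \mathbf 1\mathbf 1^\top/(r_1r_2)\big)$.

**Convergence analysis of CGLC.** We first relate the two criteria. The residual is bounded by the *square* of the gap, whatever the step size.

**Proposition 3.3.** *For all $x\in\mathsf{LC}^\circ$ and $\gamma>0$, one has $\Delta_\gamma(x)\le4r\operatorname{Gap}(x)^2$.*

**Theorem 3.4.** *Let $f$ be concave on $\Pi_{a,b}$, which includes the W objective with any cost. Let $x_0\in\mathsf{LC}^\circ$, $0<\varepsilon\le\Lambda$ and $\ell=1+\log(12r^2\Lambda/\varepsilon)$. Algorithm 1 stops after at most*
$$1+1024\,r\Big(\frac{\mathcal E}{\varepsilon}+\ell\Big)$$
*iterations. It returns $x\in\mathsf{LC}^\circ$ with*
$$\operatorname{Gap}(x)\le\varepsilon,\qquad \sup_{\gamma>0}\Delta_\gamma(x)\le4r\varepsilon^2,\qquad F(x)\le F(x_0)+\varepsilon\ell .$$
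*Each execution of Step 4 uses $O(r)$ matrix–vector products with $C,C^\top,A,B$ and $O((n+m)r^3)$ further operations on the data. All remaining work in the run totals $\operatorname{poly}(r)\,\Lambda(\mathcal E+\varepsilon\ell)/\varepsilon^2$ operations, independently of $n$ and $m$. The working memory is $O((n+m)r^2)+\operatorname{poly}(r)$.*

To read this as a rate, let $N\ge4096\,r\log(rN)$ and take $\varepsilon=4096\,r\Lambda/N$. Then $\ell\le\log(rN)$ and $\mathcal E\le2\Lambda$, so at most $N$ iterations give
$$\operatorname{Gap}(x)=O\Big(\frac{r\Lambda}{N}\Big),\qquad \Delta_\gamma(x)=O\Big(\frac{r^3\Lambda^2}{N^2}\Big).$$

The bound on $F(x)$ matters, because the uninformative point $\bar x$ is always a KKT point. It also means that any approximation guarantee for $x_0$, such as those of Schmidt et al. (2026), is kept up to an additive $\varepsilon\ell$.

The proof, in Appendix B, rests on the pivot. A pivot changes one block and leaves the inner marginals fixed, so by concavity $F$ pays no second-order penalty. As a result $\Psi$ falls by a constant multiple of $\mu$, rather than of $\mu^2$.

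**Other objectives.** Without concavity we obtain the rate $O(1/N)$, with $L$ replaced by an absolute multiple of $\Lambda$.

**Proposition 3.5.** *Let $A,B$ be any symmetric matrices, $x_0\in\mathsf{LC}^\circ$ and $\gamma=1/(12\Lambda)$. Along the iterates $x_{k+1}=x_k^+$ of (1), $F$ does not increase, and*
$$2\sum_{k\ge0}\Delta_\gamma(x_k)\ \le\ \sum_{k\ge0}\frac{\mathrm{KL}(x_{k+1}\|x_k)+\mathrm{KL}(x_k\|x_{k+1})}{\gamma^2}\ \le\ 24\Lambda\mathcal E .$$
*In particular, $\min_{k<N}\Delta_\gamma(x_k)\le12\Lambda\mathcal E/N$.*

When $T$ starts diagonal, this iteration is the unregularized mirror descent of Scetbon et al. (2021) with their lower bound removed.

**Other marginal constraints.** For the W objective, we may require only that $Q$ and $R$ have total mass one, and add the penalty
$$\varphi(x)=\tau_L\mathrm{KL}(Q\mathbf 1\|a)+\tau_R\mathrm{KL}(R\mathbf 1\|b),\qquad \tau_L,\tau_R\in(0,\infty].$$
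An infinite weight denotes a hard constraint. One infinite weight gives semi-relaxed OT. Two finite weights give a problem equivalent to unbalanced OT (Appendix E).

**Proposition 3.6.** *In this setting, let $x_0$ be feasible, with positive inner marginals and $\varphi(x_0)<\infty$. A variant of Algorithm 1 returns a feasible $x$ such that*
$$\langle\nabla F(x),x-x'\rangle+\varphi(x)-\varphi(x')\le\varepsilon\quad\text{for every feasible }x'.$$
*The bounds of Theorem 3.4 on the objective value, iterations, work and memory hold with $F+\varphi$ in place of $F$.*

## 4 Discussion

Table 1 compares the stationarity guarantees.

| Method | Squared residual | Frank–Wolfe gap | Lower bound on inner marginals |
|---|---|---|---|
| Scetbon et al. (2021) | $O(1/N)$, KL | no bound | imposed |
| FRLC (Halmos et al., 2024) | $O(L\mathcal E/N)$, Frobenius | no bound | enforced by a penalty |
| Hu (2026), clustering objective | $O(1/N)$, KL | no bound | assumed |
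| Proposition 3.5 | $O(\Lambda\mathcal E/N)$, both | no bound | none |
| CGLC (Theorem 3.4) | $O(r^3\Lambda^2/N^2)$, Frobenius | $O(r\Lambda/N)$ | none |

*Table 1: Guarantees after $N$ iterations. The mirror step is measured either by the symmetrized KL divergence or by the squared Frobenius norm.*

The results have several limitations.

- The faster rate is proved for CGLC, not for FRLC itself. It does not cover non-concave GW objectives.
- The work on the data scales as $1/\varepsilon$, but our bound on the inner loop scales as $\operatorname{poly}(r)/\varepsilon^2$. The second bound is the smaller one when $n+m\ge\operatorname{poly}(r)\Lambda/\varepsilon$.
- The guarantee is first-order and does not imply global optimality. We prove no matching lower bound.
- The constants are not optimized, and we report no experiments.

## 5 Conclusion

The three factors of a latent coupling are linked by only $O(r)$ linear constraints. CGLC keeps enough slack in these constraints to improve one factor at a time. It reaches an $\varepsilon$-KKT point in $O(r\mathcal E/\varepsilon+r\log(r\Lambda/\varepsilon))$ iterations, whatever the size of the datasets and however small the inner marginals become.

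## A Smoothness of the objective

For a direction $\xi$ supported on the support of $x$, write $\|\xi\|_x^2=\sum_e\xi_e^2/x_e$, where $e$ runs over that support.

**Lemma A.1.** *Let $x\in\mathsf{LC}^\circ$. For every $\xi$, one has $|\langle\nabla F(x),\xi\rangle|\le2\Lambda\|\xi\|_1$. If $\xi$ is supported on the support of $x$, then $|\nabla^2F(x)[\xi,\xi]|\le6\Lambda\|\xi\|_x^2$.*

*Proof.* Write $g=g_Q$ and $h=g_R$. Let $q_k=Q_{\cdot k}/g_k$ and $\pi_l=R_{\cdot l}/h_l$. These are probability vectors, and $P=\sum_{k,l}T_{kl}\,q_k\pi_l^\top$. Dots denote derivatives along $x+t\xi$ at $t=0$. Since $\|P\|_1=1$ and $\nabla f=C-4APB$,
$$|\dot F|\le\Lambda\|\dot P\|_1,\qquad |\ddot F|\le\Lambda\big(\|\ddot P\|_1+\|\dot P\|_1^2\big).$$

Differentiating $g_kq_k=Q_{\cdot k}$ gives
$$g_k\dot q_k=\dot Q_{\cdot k}-\dot g_kq_k,\qquad g_k\ddot q_k=-2\dot g_k\dot q_k,$$
and likewise for $\pi_l$. As $T$ has marginals $g$ and $h$,
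$$\|\dot P\|_1\le\|\dot T\|_1+\sum_kg_k\|\dot q_k\|_1+\sum_lh_l\|\dot\pi_l\|_1. \tag{2}$$
The right side is at most $2\|\xi\|_1$, which proves the first claim.

For the second claim, put
$$\alpha^2=\sum_kg_k\|\dot q_k\|_1^2,\qquad \alpha_0^2=\sum_k\frac{\dot g_k^2}{g_k},\qquad \zeta^2=\sum_{k,l}\frac{\dot T_{kl}^2}{T_{kl}},$$
and define $\beta,\beta_0$ from $R$ in the same way. The entries of $\dot q_k$ sum to zero. Hence, by Cauchy–Schwarz,
$$\sum_i\frac{\dot Q_{ik}^2}{Q_{ik}}=g_k\sum_i\frac{\dot q_{k,i}^2}{q_{k,i}}+\frac{\dot g_k^2}{g_k}\ge g_k\|\dot q_k\|_1^2+\frac{\dot g_k^2}{g_k}.$$
It follows that $\alpha^2+\alpha_0^2+\beta^2+\beta_0^2+\zeta^2\le\|\xi\|_x^2$.

By (2) and Cauchy–Schwarz, $\|\dot P\|_1^2\le(\zeta+\alpha+\beta)^2\le3\|\xi\|_x^2$. Also,
$$\ddot P=\sum_{k,l}\Big[2\dot T_{kl}\big(\dot q_k\pi_l^\top+q_k\dot\pi_l^\top\big)+T_{kl}\big(2\dot q_k\dot\pi_l^\top+\ddot q_k\pi_l^\top+q_k\ddot\pi_l^\top\big)\Big].$$
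Cauchy–Schwarz with weights $T_{kl}$ gives
$$\|\ddot P\|_1\le2(\zeta\alpha+\zeta\beta+\alpha\beta)+2\alpha\alpha_0+2\beta\beta_0\le3\|\xi\|_x^2 .$$
Adding the two bounds proves the second claim. ∎

We will also use the optimality condition for (1). The point $x^+$ has the same support as $x$: the divergence is infinite off that support, and $t\log t$ has slope $-\infty$ at zero. Therefore
$$\big\langle\gamma\nabla F(x)+\log(x^+/x),\ \xi\big\rangle=0 \tag{3}$$
for every $\xi$ that is supported there and preserves the equality constraints of $\mathsf{LC}$.

**Proof of Proposition 3.5.** We follow the relative-smoothness argument of Bauschke et al. (2017) and Lu et al. (2018). Put $\xi=x^+-x$ and $J=\mathrm{KL}(x^+\|x)+\mathrm{KL}(x\|x^+)$. By (3), $\langle\nabla F(x),\xi\rangle=-J/\gamma$.

By Lemma A.1, the Taylor remainder of $F$ is at most
$$6\Lambda\int_0^1(1-t)\|\xi\|_{x+t\xi}^2\,dt=6\Lambda\,\mathrm{KL}(x^+\|x)\le\frac{J}{2\gamma}.$$
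Thus $F(x^+)\le F(x)-J/(2\gamma)$. Summing over the iterates gives $\sum J/\gamma^2\le2\mathcal E/\gamma=24\Lambda\mathcal E$.

Each block $\xi'$ of $\xi$ has entries summing to zero, so $\|\xi'\|^2\le\frac12\|\xi'\|_1^2$. Pinsker's inequality in each block then gives $J\ge2\|\xi\|^2$. ∎

## B Convergence analysis of CGLC

### B.1 Auxiliary lemmas

**Lemma B.1.** *Let $f$ be concave on $\Pi_{a,b}$. If $x,x'\in\mathsf{LC}^\circ$ differ in only one block and $v(x)=v(x')$, then $F$ is concave on the segment $[x,x']$.*

*Proof.* The inner marginals and two of the blocks are constant on the segment. So $P$ is affine there, with values in $\Pi_{a,b}$. ∎

**Lemma B.2.** *If a real square matrix $H$ has $\|H\|\le1/2$, then $I+H$ is invertible and $\log|\det(I+H)|\ge\operatorname{tr}H-\|H\|^2$.*

*Proof.* By Schur's inequality, the complex eigenvalues $\nu_i$ of $H$ satisfy $\sum|\nu_i|^2\le\|H\|^2$. For $|\nu|\le1/2$, the power series gives $|\log(1+\nu)-\nu|\le|\nu|^2$. Take real parts and sum over $i$. ∎

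For a bundle and a vector $s$, define
$$W=\sum_j\omega_j\hat w_j\hat w_j^\top,\qquad U=\sum_j\omega_ju_ju_j^\top,\qquad H(s)=\sum_js_j\omega_j\hat w_ju_j^\top .$$
Multiplying each $\lambda_j$ by $1+s_j$ replaces $V$ by $V(I+H(s))$. The definition of $V$ also gives
$$\sum_j\omega_j\hat w_ju_j^\top=I . \tag{4}$$

**Lemma B.3.** *Every bundle has the following properties.*

1. *$|\det V|\le1$, and hence $\Psi\ge F(x)\ge F^*$.*
2. *$\rho\ge0$, both $W$ and $U$ are at most $2(1+\rho)I$, and $\|W-I\|^2\le4\rho(1+\rho)$.*
3. *If $\rho\le1/2$, then $\|H(s)\|^2\le3\sum_j\omega_js_j^2\le9\|s\|^2$.*

*Proof.* The sum of the singular values of $V$ is at most
$$\sum_j\lambda_j\|v_j\|_1=\|v(x)\|_1\le4\le d.$$
The AM–GM inequality gives part 1.

Taking the trace of (4) and using $\|u_j\|\le1$,
$$\rho=\sum_j\omega_j\big(1-\langle\hat w_j,u_j\rangle\big)\ge\tfrac12\sum_j\omega_j\|\hat w_j-u_j\|^2 .$$
By (4) again,
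$$W+U-2I=\sum_j\omega_j(\hat w_j-u_j)(\hat w_j-u_j)^\top\preceq2\rho I .$$
Since $W$ and $U$ are positive semidefinite, each is at most $2(1+\rho)I$.

Next we use $\|YZ^\top\|\le\|Y\|_{\rm op}\|Z\|$ for matrices $Y,Z$ with columns indexed by $j$. Take the columns $\sqrt{\omega_j}\,\hat w_j$ and $\sqrt{\omega_j}\,(\hat w_j-u_j)$. Then $YZ^\top=W-I$, so $\|W-I\|^2\le\|W\|_{\rm op}\cdot2\rho$. This completes part 2.

Now take the columns $\sqrt{\omega_j}\,u_j$ and $s_j\sqrt{\omega_j}\,\hat w_j$. This gives $\|H(s)\|^2\le\|U\|_{\rm op}\sum_j\omega_js_j^2$. If $\rho\le1/2$, then $\|U\|_{\rm op}\le3$ and $\omega_j\le\|W\|_{\rm op}\le3$, which proves part 3. ∎

### B.2 Decrease of the potential

**Lemma B.4.** *Under the hypotheses of Theorem 3.4, each step that does not return produces a bundle. Moreover:*

1. *pruning does not increase $\Psi$;*
2. *aligning decreases $\Psi$ by at least $\mu/48$;*
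3. *reweighting decreases $\Psi$ by at least $\mu^2/(128\Lambda d^2)$;*
4. *a pivot decreases $\Psi$ by at least $\mu/256$;*
5. *if Step 4 returns $x$, then $\operatorname{Gap}(x)\le\varepsilon$.*

*Proof.* Primes denote values after the step.

*Pruning.* The vector $s$ exists because it is subject to only $d'+d'^2$ linear equations. The mass of a block is a linear function of its part of $v$, so $\sum s_j\lambda_j=0$. Thus $s$ has entries of both signs, and the admissible $t$ form a compact interval around $0$. On this interval $v(x)$ and $V$ are constant, and $F$ is concave by Lemma B.1. The better endpoint therefore does not increase $F$, and at least one weight vanishes there.

*Aligning.* Put $\theta=1/(8(1+\rho))$. Each new direction is a convex combination of $u_j$ and $\hat w_j$. It has norm at most one, and it lies in the correct subspace because $V$ is block diagonal. The point $x$ is unchanged, and $V'=V(I+\theta(W-I))$.

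We have $\operatorname{tr}(W-I)=\rho$, and Lemma B.3 gives $\|\theta(W-I)\|\le1/4$. By Lemma B.2, $\log|\det V|$ grows by at least
$$\theta\rho-4\theta^2\rho(1+\rho)=\frac{\rho}{16(1+\rho)}\ge\frac1{48}.$$

*Reweighting.* Here $s\in S$ and $\|s\|=\mu/(32\Lambda d)\le1/6$, so the weights stay positive and $x'\in\mathsf{LC}$. Put $\xi=x'-x=\sum s_j\lambda_jy_j$. Cauchy–Schwarz in each entry gives
$$\|\xi\|_x^2\le\sum_j\lambda_js_j^2\|y_j\|_1\le\|s\|^2 .$$
Every point of $[x,x']$ is entrywise at least $x/2$. Hence, by Lemma A.1,
$$F(x')\le F(x)+\langle\nabla F(x),\xi\rangle+6\Lambda\|s\|^2 .$$

Step 2 did not apply, so $\|H(s)\|\le3\|s\|\le1/2$. By Lemma B.2, $V'$ is invertible and
$$\Psi'-\Psi\le\langle c,s\rangle+(6\Lambda+9\mu)\|s\|^2 .$$
Now $\langle c,s\rangle=-\|z\|\,\|s\|$, and $\mu\le\Lambda/8$ because $d\ge7$. Therefore
$$\Psi'-\Psi\le-\frac{\mu}{2d}\|s\|+8\Lambda\|s\|^2=-\frac{\mu^2}{128\Lambda d^2}.$$

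*State on entering Step 4.* Step 1 did not apply, so the number of atoms is at most $\sum_{\text{blocks}}(d'+d'^2)\le d^2$. Steps 2 and 3 did not apply either, so
$$\rho\le\tfrac12,\qquad \|z\|_1\le d\|z\|\le\mu/2 .$$
The definitions of $c$, $p$ and $\kappa$ give
$$\lambda_j\kappa(y_j)=\mu\,\omega_j\langle\hat w_j,u_j\rangle+z_j . \tag{5}$$

*Pivoting.* Put $s_j=-\eta\langle u_j,u\rangle$ and $t=\eta/\|w\|$, so that $x'-x=ty+\sum s_j\lambda_jy_j$. The weights stay positive because $|s_j|\le\eta$. The vector $u$ lies in the subspace of the block of $y$, so only that block changes. Moreover,
$$v(x')-v(x)=t\,v(y)-\eta Vu=0 .$$
Hence $x'\in\mathsf{LC}^\circ$, and Lemma B.1 applies. Together with $\kappa(y)<0$ and (5), it gives
$$F(x')-F(x)\le\langle\nabla F(x),x'-x\rangle=t\kappa(y)+\sum_js_j\lambda_j\kappa(y_j)\le\mu\operatorname{tr}H(s)+\frac{\eta\mu}2 .$$

On the other hand, $V'=V(I+H(s)+\eta uu^\top)$. By Lemma B.3,
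$$\|H(s)\|^2\le3\eta^2\,u^\top Uu\le9\eta^2,$$
so $\|H(s)+\eta uu^\top\|\le4\eta\le1/2$. By Lemma B.2, $V'$ is invertible and
$$\log|\det V'|-\log|\det V|\ge\operatorname{tr}H(s)+\eta-16\eta^2 .$$
The two trace terms cancel in $\Psi$, leaving
$$\Psi'-\Psi\le-\mu\Big(\frac\eta2-16\eta^2\Big)=-\frac{\mu}{256}.$$

*Returning.* Every $x'\in\mathsf{LC}$ is a sum of three atoms, so $\kappa(x')\ge0$. Summing (5) and using (4) gives $\kappa(x)\le\mu d+\mu/2\le\varepsilon$. Finally, $v(x)-v(x')\in\mathcal A_0$ is orthogonal to $p$, so
$$\langle\nabla F(x),x-x'\rangle=\kappa(x)-\kappa(x')\le\varepsilon .\qquad∎$$

### B.3 Proof of Theorem 3.4

The initial matrix $V$ is triangular, with diagonal entries at least $\sigma/r^2$. So the initial list is a bundle, and
$$-\mu\log|\det V|\le\mu d\log(r^2/\sigma)\le\varepsilon(\ell-1).$$
Since $\|\bar x-x_0\|_1\le6$, Lemma A.1 shows that mixing $x_0$ with $\bar x$ raises $F$ by at most $12\Lambda\sigma=\varepsilon$. The initial potential is therefore at most $F(x_0)+\varepsilon\ell$. By Lemmas B.3 and B.4, throughout the run,
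$$F^*\le F(x)\le\Psi\le F(x_0)+\varepsilon\ell .$$

Thus $\Psi$ can fall by at most $\mathcal E+\varepsilon\ell$ in total. As $d+1\le4r$, the number of pivots is at most
$$\frac{256(\mathcal E+\varepsilon\ell)}{\mu}\le1024\,r\Big(\frac{\mathcal E}{\varepsilon}+\ell\Big).$$
In the same way, there are $O(r^4\Lambda(\mathcal E+\varepsilon\ell)/\varepsilon^2)$ aligning and reweighting steps. The initial bundle needs no pruning and each pivot adds one atom, so there is at most one pruning step per pivot.

The algorithm therefore stops, and every iteration except the last ends in a pivot. Lemma B.4 bounds the gap of the output, and Proposition 3.3 bounds its residual. The costs of the steps are given in Appendix D. ∎

## C Comparison of the convergence criteria

**Proof of Proposition 3.3.** Regard $Q_{ik}$, $T_{kl}$ and $R_{jl}$ as flows on arcs $i\to k$, $k\to l$ and $l\to j$ of a four-layer network. Then $\mathsf{LC}$ is the set of nonnegative flows with supplies $a$ and demands $b$, and $\xi=x^+-x$ is a circulation.

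Orient each arc according to the sign of $\xi$, and repeatedly subtract directed cycles. This gives $\xi=\sum_t\theta_t\chi_t$ with $\theta_t>0$. Each $\chi_t$ is the signed incidence vector of a simple cycle, and each of its nonzero entries has the same sign as the corresponding entry of $\xi$. Every arc meets one of the $r_1+r_2$ hubs, so a simple cycle has at most $4r$ arcs. Hence
$$\|\xi\|\le2\sqrt r\,\sum_t\theta_t . \tag{6}$$

Put $L_t=\sum_{e\in\operatorname{supp}\chi_t}|\log(x_e^+/x_e)|>0$. By (3) and the agreement of signs, $\gamma\langle\nabla F(x),\chi_t\rangle=-L_t$. Define
$$x'=x+\sum_t\frac{\theta_t}{L_t}\chi_t .$$
This point satisfies the equality constraints of $\mathsf{LC}$. An entry $e$ decreases only if $\xi_e<0$, and then by at most
$$\frac{x_e-x_e^+}{\log(x_e/x_e^+)}\le x_e .$$
So $x'\in\mathsf{LC}$, and
$$\operatorname{Gap}(x)\ge\langle\nabla F(x),x-x'\rangle=\frac1\gamma\sum_t\theta_t .$$
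Combining this with (6) proves the proposition. ∎

**Coordinate steps.** The same proof, with cycles taken inside each block, applies to a mirror step on any of the blocks with the inner marginals held fixed. The FRLC step on $(Q,R)$ takes this form in the limit where its penalty $\tau$ on the inner marginals tends to infinity.

For finite $\tau$, that step changes the inner marginals without accounting for $T$, and it can move away from a global minimizer. For instance, if $C_{ij}=\psi_i$, then every coupling is optimal, yet $\partial F/\partial Q_{ik}=\psi_i-\langle q_k,\psi\rangle$ generally depends on $k$. This is why we state the residual for the joint step (1).

## D Discussion of complexity

For each pair of stored atoms we keep whichever of the matrices $Q_j^\top CR_{j'}$, $Q_j^\top AQ_{j'}$ and $R_j^\top BR_{j'}$ applies. There are $O(r^2)$ atoms, so these tables have size $\operatorname{poly}(r)$. Since
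$$F=\langle Q^\top CR,X\rangle-2\big\langle(Q^\top AQ)X(R^\top BR),X\big\rangle,$$
the tables, the $v_j$ and the atoms of $T$ determine $F$ as an explicit rational function of $\lambda$. They also determine $\langle\nabla F(x),y_j\rangle=\partial F/\partial\lambda_j$. So Steps 1–3 and the computation of $p$ each cost $\operatorname{poly}(r)$ operations. With the step counts of Appendix B.3, this gives the stated bound on the remaining work.

Apart from the blocks of $x_0$, every stored atom of $Q$ or $R$ has at most one nonzero entry per row. The atoms thus occupy $O((n+m)r^2)$ memory.

In Step 4, assembling $x$, evaluating $\nabla F(x)$ and minimizing $\kappa$ take $O(r)$ matrix–vector products and $O((n+m)r^2)+\operatorname{poly}(r)$ further operations. Multiplying the new atom by the cost matrices takes another $O(r)$ products. Each of the $O(r^2)$ new tables then costs $O((n+m)r)$, except those involving a block of $x_0$, which cost $O((n+m)r^2)$. The total is $O((n+m)r^3)$. Building the initial tables fits within the same bounds.

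## E Relaxed marginal constraints

**Proof of Proposition 3.6.** Let an atom of $Q$ now be any nonnegative matrix of mass one whose charge $\phi(y)=\tau_L\mathrm{KL}(Q\mathbf 1\|a)$ is finite. Treat $R$ likewise, and give atoms of $T$ charge zero. Make three changes to the algorithm:

- replace $F$, in $\Psi$ and in Step 1, by $\tilde F=F(x)+\sum_j\lambda_j\phi(y_j)$;
- add $\lambda_j\phi(y_j)$ to $c_j$;
- replace $\kappa$ by $\tilde\kappa=\kappa+\phi$.

Pricing remains explicit. In the block $Q$, let $\kappa_i$ be the smallest coefficient of $\kappa$ in row $i$. The best atom places row $i$ in a column attaining $\kappa_i$, with mass proportional to $a_ie^{-\kappa_i/\tau_L}$. The block $R$ is handled in the same way.

Lemmas A.1 and B.3 do not use the values of the outer marginals. Lemma B.1 holds because $f$ is linear. The added term in $\tilde F$ is linear in the weights, and (5) holds for $\tilde\kappa$. Hence parts 1–4 of Lemma B.4 are unchanged.

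Convexity gives $\tilde F\ge F(x)+\varphi(x)$. The atoms of $\bar x$ have charge zero, so the initial potential is at most $F(x_0)+\varphi(x_0)+\varepsilon\ell$. The counts of Appendix B.3 and the costs of Appendix D follow as before.

On return, take any feasible $x'$ with $\varphi(x')<\infty$, and write it as a sum of three atoms $y'_1+y'_2+y'_3$. Then
$$\langle\nabla F(x),x-x'\rangle+\varphi(x)-\varphi(x')\le\sum_j\lambda_j\tilde\kappa(y_j)-\sum_{i=1}^3\tilde\kappa(y'_i)\le\varepsilon .\qquad∎$$

**Free total mass.** In unbalanced OT, write the factors as $Mx$, where the blocks of $x$ have mass one and $M>0$. Put $\Phi=F+\varphi$ and $\bar\tau=\tau_L+\tau_R$. Since $P(Mx)=MP(x)$, the unbalanced objective with generalized KL penalties equals
$$M\Phi(x)+\bar\tau(M\log M-M+1).$$
It is minimized at $M=e^{-\Phi(x)/\bar\tau}$, with value $\bar\tau(1-e^{-\Phi(x)/\bar\tau})$. This value is strictly increasing in $\Phi(x)$, so the unbalanced problem is equivalent to the unit-mass problem of Proposition 3.6.
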